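# Feature Alignment for Non-IID Data: From Hidden Constraints to a Phase Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated methods often handle non-IID data by aligning the hidden features of the clients. We ask whether a one-hidden-layer network, once aligned, still approximates every function whose mean is the same on all clients. This holds for generic clients. It fails for clients that differ in their level of Gaussian noise, even with unlimited width and a freely chosen activation for each neuron. For $K$ such clients in $\mathbb R^d$, we determine the closure of the aligned networks exactly: they obey $\Theta_K(d^{2K-2})$ linear constraints instead of $K-1$. For Gaussian clients and labels such as XOR, the resulting error passes from zero to that of a constant predictor at $K\asymp\sqrt d$, and we compute the limiting curve. This happens although a perfectly aligned and perfectly accurate representation exists. For two clients, we show that the MMD regularizer penalizes exactly the trace norm of an averaged Hessian. One additional linear layer removes the extra constraints.

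**Keywords:** Federated Learning · Feature Alignment · Universal Approximation.

## 1 Introduction

In federated learning [11], clients with different data distributions train one model. Wei et al. [16] bound its excess risk using the discrepancy between the local and global distributions, and obtain their best rate when this discrepancy vanishes. Their algorithm `FedAvgR` therefore trains a one-hidden-layer model $\boldsymbol W^T\phi(x)$ with three regularizers: the norm of $\boldsymbol W$, the norm of the features, and the maximum mean discrepancy (MMD) between local and global features. Similar penalties are standard in domain adaptation [10].

In `FedAvgR`, the layer being aligned is also the only nonlinear layer. This raises a question: *what can a one-hidden-layer network still approximate after that layer has been aligned?*

Several costs of alignment are known. Different label distributions force an error [18], and the general trade-off between accuracy and invariance is studied in [17]. Non-invertible representations can lose information [6], as can parameter-wise invariance across noise levels [1]. These obstructions concern information, and they disappear when an aligned representation determines the label through a common rule. Chuang et al. [5] show that the complexity of the encoder also matters, but do not characterize the functions that aligned encoders express.

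In approximation theory, unconstrained shallow networks are universal [7]. Universality can fail when the directions of the neurons are restricted [9], or when weights are shared under a finite group [13]. These results do not cover alignment, which allows every direction and imposes only $K-1$ linear equations on each activation.

In this paper, we identify a cost of alignment that is caused by the architecture alone. Our main setting is the noise-based feature skew used in federated benchmarks [8]. The contributions are as follows:

- **Theory.** Aligned networks always have finite codimension, and generically the smallest possible one. Under noise skew we find all their constraints, for any base distribution with an exponential moment. For Gaussian clients we obtain the exact high-dimensional error, which is the same for mean alignment and for full distribution alignment.
- **Algorithm.** We compute the penalty that MMD induces on functions for two clients. For many clients, we give a dimension-free limitation in terms of the three regularizers of `FedAvgR`. We also give two changes of architecture that remove the extra constraints.

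## 2 Preliminaries and Notations

There are $K\ge2$ clients with input distributions $\rho_k$ on $\mathbb R^d$, $d\ge2$. The global distribution is $\rho=\sum_kp_k\rho_k$ with $p_k>0$. We write $\mathbb E_k$ and $\mathbb E$ for the expectations, and $\|\cdot\|$ for the norm of $L^2(\rho)$. We assume $\mathbb Ee^{c|x|}<\infty$ for some $c>0$, so polynomials are dense in $L^2(\rho)$.

A *neuron* is a function $g(u\cdot x)\in L^2(\rho)$ with $|u|=1$ and $g$ measurable. A *network* is $f=\boldsymbol W^T\phi$, where $\phi$ is a finite vector of neurons, each with its own $u$ and $g$. This includes ReLU units and the learnable Fourier features of [16]. We use the squared loss, which separates over outputs, so we take $f$ to be scalar. As in [16],
$$\mathrm{MMD}_k(\phi)=\|\mathbb E_k\phi-\mathbb E\phi\|_2 .$$

**Definition 1 (Aligned Networks).** *A network is aligned if $\mathrm{MMD}_k(\phi)=0$ for all $k$. Let $\mathcal A$ be the closure of the aligned networks in $L^2(\rho)$, and let*
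$$\mathcal V=\{f\in L^2(\rho):\mathbb E_1f=\dots=\mathbb E_Kf\}.$$

Thus $\mathcal A$ is the closed span of the neurons in $\mathcal V$, and $\mathcal A\subseteq\mathcal V$. Features with equal distributions have equal means, so lower bounds for $\mathcal A$ also apply to distribution alignment.

**Definition 2 (Noise Skew).** *Let $\gamma_t$ be the density of $\mathcal N(0,tI_d)$. The clients have noise skew if $\rho_k=\mu*\gamma_{t_k}$ for a common distribution $\mu$ and $0<t_1<\dots<t_K$.*

Let $B_{i,j}\ge0$ be the normalized B-spline of degree $j-1$ with knots $t_i,\dots,t_{i+j}$. We use two standard identities [4]. The first represents a divided difference of a smooth function $F$:
$$\int B_{i,j}F^{(j)}\,dt=(j-1)!\,(t_{i+j}-t_i)\,[t_i,\dots,t_{i+j}]F. \tag{1}$$
The second is Marsden's identity, for a two-sided knot sequence and $\inf_i t_i<t<\sup_i t_i$:
$$\sum_{i\in\mathbb Z}t_{i+1}\cdots t_{i+j-1}\,B_{i,j}(t)=t^{j-1}. \tag{2}$$

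## 3 Approximation Analysis

Let $f^*\in L^2(\rho)$ be the global regression function, and let $P_{\mathcal V},P_{\mathcal A}$ be the orthogonal projections. The excess risk of any $f\in\mathcal A$ splits into an *output error* $A_1$, a *hidden error* $A_2$ and a *fitting error* $A_3$:
$$\|f-f^*\|^2=\underbrace{\|f^*-P_{\mathcal V}f^*\|^2}_{A_1}+\underbrace{\|P_{\mathcal V}f^*-P_{\mathcal A}f^*\|^2}_{A_2}+\underbrace{\|P_{\mathcal A}f^*-f\|^2}_{A_3}.$$
Every aligned architecture with a linear head pays $A_1$, and additional data or width can only reduce $A_3$. We study $A_2$.

### 3.1 Hidden Constraints

For $u\in\mathbb R^d$, let $S(u)$ be the matrix with entries
$$S_{km}(u)=\mathbb E_{k+1}(u\cdot x)^m-\mathbb E_1(u\cdot x)^m,\qquad 1\le k\le K-1,\quad m\ge1.$$

**Theorem 1 (Codimension Bound).** *Let $r=\max_u\operatorname{rank}S(u)$, and let the columns $m_1,\dots,m_r$ be independent at some $u$. Then*
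$$\dim\mathcal A^\perp\le\sum_{i=1}^r\binom{m_i+d-1}{d-1}.$$
*If $r=K-1$ and the maximal minors of $S$ have no common nonconstant factor, then $\mathcal A=\mathcal V$. This condition holds whenever the clients' moments up to order $K$ avoid a certain proper algebraic set.*

*Proof.* Let $a\perp\mathcal A$ and $N_m(u)=\mathbb E[a(x)(u\cdot x)^m]$. Constants are aligned, so $N_0=0$. For fixed $u$, the functional $g\mapsto\mathbb E[a\,g(u\cdot x)]$ on polynomials vanishes on the common kernel of the functionals $g\mapsto(\mathbb E_{k+1}-\mathbb E_1)g(u\cdot x)$. It is therefore a linear combination of them:
$$N_m(u)=\sum_kc_k(u)S_{km}(u)\qquad\text{for all }m\ge1. \tag{3}$$
On a dense open set of $u$, the chosen columns span all columns. Hence, if $N_{m_1},\dots,N_{m_r}$ vanish identically, so does every $N_m$, and $a=0$. The map $a\mapsto(N_{m_i})_i$ into homogeneous polynomials is thus injective, which gives the bound.

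Suppose $r=K-1$. On a dense open set, Cramer's rule expresses $c_k$ as a rational function that is homogeneous of degree zero. Its reduced denominator divides every maximal minor. If these minors are coprime, $c_k$ is constant. Then $a\rho$ and $\sum_kc_k(\rho_{k+1}-\rho_1)$ have the same moments and have densities in $L^2(\rho)$. They coincide, so $a\perp\mathcal V$.

Finally, take the minors on columns $1,\dots,K-1$ and $2,\dots,K$, and restrict them to the $(u_1,u_2)$-plane. Their resultant is a polynomial in the moments, and it vanishes whenever the condition fails. It is not the zero polynomial. Indeed, setting $S_{kk}=u_1^k$, $S_{k,k+1}=u_2^{k+1}$ and all other entries to zero makes the two minors powers of $u_1$ and $u_2$. ∎

Noise skew is not generic, and it attains the bound. Under noise skew, define
$$F_f(t)=\int f\,(\mu*\gamma_t)\,dx,\qquad G_{2j}(f,t)=\int f\,\nabla^{2j}(\mu*\gamma_t)\,dx .$$
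For smooth $f$ with polynomially bounded derivatives, $G_{2j}(f,t)$ is the mean of the tensor $\nabla^{2j}f$ at noise level $t$. We write $\operatorname{tr}$ for the full trace, so that $\operatorname{tr}\nabla^{2j}=\Delta^j$.

**Lemma 1 (Derivatives of a Neuron).** *The map $f\mapsto G_{2j}(f,t)$ is bounded on $L^2(\rho)$, uniformly in $t\in[t_1,t_K]$. The function $F_f$ is smooth on this interval, and $\operatorname{tr}G_{2j}(f,t)=2^jF_f^{(j)}(t)$. For a neuron $f=g(u\cdot x)$,*
$$G_{2j}(f,t)=2^jF_f^{(j)}(t)\,u^{\otimes2j}. \tag{4}$$

*Proof.* For any kernel $\kappa$, the Cauchy–Schwarz inequality gives
$$\iint|f(x'+x)\kappa(x)|\,dx\,d\mu(x')\le(\mathbb E_Kf^2)^{1/2}\Big(\int|\kappa|^2/\gamma_{t_K}\Big)^{1/2}. \tag{5}$$
For $t$ near $[t_1,t_K]$, each derivative of $\gamma_t$ is bounded by a multiple of $\gamma_{3t_K/2}$, for which the last integral is finite. This proves boundedness and justifies differentiation under the integral. The trace formula follows from $\partial_t\gamma_t=\frac12\Delta\gamma_t$.

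A neuron is constant along each $v\perp u$, so by Fubini's theorem the contraction of $G_{2j}$ with $v$ vanishes. The symmetric tensor $G_{2j}$ is therefore a multiple of $u^{\otimes2j}$, and its trace identifies the multiple. ∎

**Theorem 2 (Closure under Noise Skew).** *Under noise skew, put $T_{i,j}(f)=\int B_{i,j}(t)\,G_{2j}(f,t)\,dt$ for $i,j\ge1$ with $i+j\le K$. Every $T_{i,j}$ vanishes on $\mathcal A$, and*
$$\begin{aligned}\mathcal V&=\{f:\operatorname{tr}T_{1,j}(f)=0\text{ for }1\le j\le K-1\},\\ \mathcal A&=\{f:T_{1,j}(f)=0\text{ for }1\le j\le K-1\}.\end{aligned}$$
*Their codimensions are $K-1$ and $\sum_{j=1}^{K-1}\binom{2j+d-1}{d-1}$, respectively.*

*Proof.* By (1) and Lemma 1, $\operatorname{tr}T_{i,j}(f)$ is a positive multiple of $[t_i,\dots,t_{i+j}]F_f$. All these differences vanish if $F_f(t_1)=\dots=F_f(t_K)$. Conversely, by Newton's interpolation formula, the vanishing of those with $i=1$ forces these values to be equal. This describes $\mathcal V$.

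For a neuron, (4) gives $T_{i,j}(f)=(\operatorname{tr}T_{i,j}(f))\,u^{\otimes2j}$. So $T_{i,j}$ vanishes on aligned neurons, and by continuity on $\mathcal A$.

If $f$ is a homogeneous polynomial of degree $2j$, then $T_{1,j}(f)$ is a positive multiple of $\nabla^{2j}f$, and $T_{1,j'}(f)=0$ for $j'>j$. Hence $(T_{1,j})_j$ maps onto the product of the spaces of symmetric tensors. Its kernel, which contains $\mathcal A$, has the stated codimension, and the $K-1$ traces are independent.

For $u\ne0$, the $2j$-th moment of $u\cdot x$ under $\mu*\gamma_t$ is a polynomial in $t$ of degree exactly $j$. A nonconstant polynomial of degree at most $K-1$ cannot take the same value at $K$ points. So the columns $2,4,\dots,2K-2$ of $S(u)$ are independent. By Theorem 1, the codimension of $\mathcal A$ is at most that of the kernel, and the two spaces are equal. ∎

Equal output means require only that certain traces vanish. For a single neuron the corresponding tensors have rank one, so they vanish entirely, and this property survives summation.

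### 3.2 Size of the Hidden Error

We now take $\rho_k=\mathcal N(0,e^{2k\eta}I_d)$ with $\eta>0$, and $p_k=1/K$. The label is a fixed function $y$ of finitely many coordinates, with
$$y(cx)=y(x)\ \text{ for all }c\ne0,\qquad\mathbb Ey=0,\qquad\mathbb Ey^2=1. \tag{6}$$
An example is the XOR label $\operatorname{sign}(x_1x_2)$. The representation $y(x)$ has the same law on all clients and predicts perfectly, so $A_1=0$. The best constant predictor has risk $1$.

Let $A_2'\ge A_2$ be the infimum of $\|\boldsymbol W^T\phi-y\|^2$ over networks for which the *joint law* of $(\phi(x),y)$ is the same on all clients. For $0<h<\infty$, define
$$\theta_h(z)=\frac h{\sqrt{2\pi}}\sum_{n\in\mathbb Z}e^{-(z-nh)^2/2},\qquad\Lambda(h)=\Big(\frac1h\int_0^h\frac{dz}{\theta_h(z)}\Big)^{-1},$$
and set $\Lambda(0)=1$ and $\Lambda(\infty)=0$.

**Theorem 3 (Phase Transition).** *If $d,K\to\infty$ and $h_d:=\eta\sqrt{2d}\to h\in[0,\infty]$, then both $A_2$ and $A_2'$ converge to $\Lambda(h)$. In particular, for a fixed ratio $t_K/t_1>1$, they tend to $0$ if $K/\sqrt d\to0$, and to $1$ if $K/\sqrt d\to\infty$.*

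Put $\sigma=(2d)^{-1/2}$ and write $x=\sqrt d\,e^{\sigma z}u$ with $|u|=1$. For $m\ge0$, let $\psi_m$ be the probability density proportional to $\exp\big((d+m)\sigma z-\frac d2e^{2\sigma z}\big)$. On client $k$, the direction $u$ is uniform and independent of $z$, which has density $\psi_0(z-kh_d)$.

**Lemma 2 (Radial Densities).**

*(i) For fixed $m$ and $d\to\infty$, $\psi_m$ converges locally uniformly to the standard normal density, and $\psi_m(z)\le Ce^{-|z|/7}$ for all large $d$.*

*(ii) For each $v\ge0$ there is $v'\in[v,2v]$ such that, for all $z$,*
$$\psi_{2j}(z+v)^2/\psi_0(z)\le(1+2j/d)^je^{v^2}\psi_{4j}(z+v').$$

*Proof.* (i) We have $\psi_m\propto e^{m\sigma z-U(z)}$ with $U(z)=\frac d2(e^{2\sigma z}-1-2\sigma z)$, and $U(z)\to z^2/2$ locally uniformly. The function $U$ is nonnegative and convex, with $U(0)=0$ and $U(\pm1)\ge1/6$. Hence $U(z)\ge(|z|-1)/6$, and dominated convergence controls the normalizing constants.

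(ii) Define $v'$ by $e^{2\sigma v'}=2e^{2\sigma v}-1$. Direct substitution gives
$$\frac{\psi_{2j}(z+v)^2}{\psi_0(z)}=\frac{\Gamma(d/2)\Gamma(d/2+2j)}{\Gamma(d/2+j)^2}\,e^{\sigma d(2v-v')+4j\sigma(v-v')}\,\psi_{4j}(z+v').$$
The Gamma ratio is at most $(1+2j/d)^j$. Also $1\le dv'/dv\le2$ and $2-dv'/dv\le4\sigma v$. Thus $v\le v'\le2v$, and the exponent is at most $2\sigma^2dv^2=v^2$. ∎

*Proof of Theorem 3.* By (6), $y=\sum_{j\ge1}Y_j(u)$, where $Y_j$ is a spherical harmonic of degree $2j$. Let $H_j(x)=|x|^{2j}Y_j(u)$ be the corresponding harmonic polynomial.

**Step 1: an aligned approximation.** Let $\mathcal B$ be the closed span of the bounded neurons that are invariant under $x\mapsto e^\eta x$. Any vector of such neurons has the same joint law with $y$ on all clients. So $A_2'\le\operatorname{dist}(y,\mathcal B)^2$.

Fix a nonzero $\lambda\in(2\pi/\eta)\mathbb Z$. For $\xi\ne0$, the real and imaginary parts of $|\xi\cdot x|^{\mathrm i\lambda}$ lie in $\mathcal B$. Let $\xi$ be standard Gaussian. The mean value property gives
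$$\mathbb E_\xi\big[H_j(\xi)e^{s\xi\cdot u-s^2/2}\big]=\mathbb E_\xi H_j(\xi+su)=s^{2j}Y_j(u).$$
By uniqueness of Laplace transforms, $\mathbb E_\xi[H_j(\xi)\mid\xi\cdot u]=Y_j(u)\mathrm{He}_{2j}(\xi\cdot u)$, where $\mathrm{He}_{2j}$ is the monic Hermite polynomial. Therefore, with $Z\sim\mathcal N(0,1)$,
$$\mathbb E_\xi\big[H_j(\xi)|\xi\cdot x|^{\mathrm i\lambda}\big]=Y_j(u)|x|^{\mathrm i\lambda}\;\mathbb E\big[\mathrm{He}_{2j}(Z)|Z|^{\mathrm i\lambda}\big]. \tag{7}$$
For $\operatorname{Re}s>-1$, we have $\mathbb E|Z|^s=2^{s/2}\Gamma(\frac{s+1}2)/\sqrt\pi\ne0$. The ratio $\mathbb E[\mathrm{He}_{2j}(Z)|Z|^s]/\mathbb E|Z|^s$ is a monic polynomial in $s$ of degree $j$. By orthogonality its roots are $0,2,\dots,2j-2$, so the last factor of (7) is nonzero.

The left side of (7) is a Bochner integral in $L^2(\rho)$. Hence the real and imaginary parts of $Y_j(u)|x|^{\mathrm i\lambda}$ lie in $\mathcal B$. By Fejér's theorem, $y(u)w(z)\in\mathcal B$ for every continuous $h_d$-periodic function $w$ with zero integral over a period.

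Let $\theta(z)=h_d\sum_{n\in\mathbb Z}\psi_0(z-nh_d)$, and let $\Lambda_d$ be its harmonic mean over a period. Choose $w=1-\Lambda_d/\theta$. Since $z$ modulo $h_d$ has density $\theta/h_d$,
$$A_2'\le\mathbb E[\Lambda_d^2/\theta^2]=\Lambda_d .$$
We always have $\Lambda_d\le1$, which suffices when $h=0$. If $0<h<\infty$, Lemma 2(i) gives $\Lambda_d\to\Lambda(h)$. If $h=\infty$, then $\theta\le Ch_de^{-h_d/21}$ on the middle third of $[0,h_d]$, so $\Lambda_d\to0$. In all cases, $\limsup A_2'\le\Lambda(h)$.

**Step 2: functions orthogonal to $\mathcal A$.** Fix $j\le K/2$. Apply (2) to the knots $t_i=e^{2i\eta}$ and keep only the terms $1\le i\le K-j$. With $t=e^{2\sigma v}$, write their sum as $t^{j-1}\chi_j(v)$. Then $0\le\chi_j\le1$, the support of $\chi_j$ lies in $[h_d,Kh_d]$, and $\chi_j=1$ on $(jh_d,(K-j+1)h_d)$.

Take the same combination of the tensors $T_{i,j}$ and contract it with the coefficients of $H_j$. Hecke's identity [15] states that $H_j(\nabla)\gamma_t=t^{-2j}H_j\gamma_t$. So Theorem 2 shows that every $f\in\mathcal A$ integrates to zero against
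$$H_j(x)\Big(\int\chi_j\,t^{-j}\gamma_t(x)\frac{dt}t\Big)dx\ \propto\ Y_j(u)\,b_j(z)\,du\,dz,\qquad b_j=\chi_j*\psi_{2j}.$$
Here $0\le b_j\le1$ and $\int b_j\ge(K-2j+1)h_d$.

Under $\rho$, the variable $z$ has density $P/(Kh_d)$, where $P(z)=h_d\sum_{k=1}^K\psi_0(z-kh_d)$. We have $b_j(z)\le\sum_{k=1}^K\int_0^{h_d}\psi_{2j}(z-kh_d+v)\,dv$. The Cauchy–Schwarz inequality and Lemma 2(ii) then give
$$\frac{b_j(z)^2}{P(z)}\le(1+2j/d)^je^{h_d^2}\sum_{k=1}^K\int_0^{h_d}\psi_{4j}(z-kh_d+v')\,dv. \tag{8}$$
In particular,
$$J_j:=\frac1{Kh_d}\int\frac{b_j^2}P\,dz\le(1+2j/d)^je^{h_d^2}. \tag{9}$$
The functions $Y_jb_j/P$ therefore belong to $\mathcal A^\perp$, and they are mutually orthogonal. Bessel's inequality yields
$$A_2\ge\sum_{j\le K/2}\Big(1-\frac{2j-1}K\Big)^2\frac{\|Y_j\|^2}{J_j}. \tag{10}$$

**Step 3: the limit.** No lower bound is needed when $h=\infty$. For $h<\infty$, we claim that $\limsup J_j\le1/\Lambda(h)$ for each fixed $j$. When $h=0$, this follows from (9).

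Let $0<h<\infty$ and fix an integer $L\ge1$. By (8) and Lemma 2(i), $b_j^2/P\le C\sum_{k=1}^Ke^{-|z-kh_d|/7}$. The integral of this bound outside $[Lh_d,(K-L)h_d]$ stays bounded as $d,K\to\infty$, so that region contributes $o(1)$ to $J_j$. For $L\le n<K-L$ and $0\le z\le h_d$,
$$P(nh_d+z)\ge h_d\sum_{|m|<L}\psi_0(z-mh_d).$$
Using $b_j\le1$ and Lemma 2(i), we obtain
$$\limsup J_j\le\frac1h\int_0^h\Big(\frac h{\sqrt{2\pi}}\sum_{|m|<L}e^{-(z-mh)^2/2}\Big)^{-1}dz .$$
Letting $L\to\infty$ proves the claim.

It remains to control large $j$ uniformly in $d$. Given $\epsilon>0$, choose a polynomial $q$ in the coordinates on which $y$ depends, with standard Gaussian $L^2$ distance at most $\epsilon$ from $y$. Its conditional expectation given $u$ is a polynomial on the sphere of degree at most $\deg q$, and is still within $\epsilon$ of $y$. Hence $\sum_{2j\le\deg q}\|Y_j\|^2\ge1-\epsilon^2$ for every $d$. Now (10) gives $\liminf A_2\ge(1-\epsilon^2)\Lambda(h)$. Letting $\epsilon\to0$ and using Step 1 completes the proof. ∎

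Each client concentrates near a sphere, in a shell of relative thickness about $d^{-1/2}$. When the shells are separated, a network can satisfy its constraints by taking large values of the wrong sign between them. This is no longer possible once the shells overlap.

*Remark 1 (Proof Novelty).* Describing annihilators of ridge functions by homogeneous polynomials follows [9]. Formula (7) is the classical multiplier formula for the cosine transform [14]. The annihilators in Step 2 are truncated versions of homogeneous functions that appear in support theorems for the Radon transform [3]. The new steps are the spline truncation, which keeps orthogonality exact for finitely many clients, and the matching construction from scale-periodic neurons.

*Remark 2 (Scope).* Theorem 3 allows the best possible activations. The Fourier features of [16] fail sooner. For these clients, $\mathbb E_k\cos(\omega\cdot x+b)=e^{-t_k|\omega|^2/2}\cos b$, so aligned features are odd or constant, and the best risk is $1$ already for $K=2$.

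For other losses, note that $|\mathbb E[yf]|\le\sqrt{1-A_2}\,\|f\|$ on $\mathcal A$. When $h=0$, Jensen's inequality shows that aligned predictors of bounded norm asymptotically do no better than $f=0$ under any convex margin loss. We claim no lower bound for the 0–1 loss.

## 4 Algorithm

`FedAvgR` penalizes the MMD instead of setting it to zero. We first show that the hidden constraints persist in this form, and then remove them.

### 4.1 Regularization

Optimizing over rescalings $(\boldsymbol W,\phi)\mapsto(c\boldsymbol W,\phi/c)$ turns the sum of the weight and MMD penalties into a function of their product. Following the function-space view of [12], define
$$\Omega(f)=\lim_{\epsilon\downarrow0}\ \inf\Big\{\|\boldsymbol W\|_2\sum_kp_k\mathrm{MMD}_k(\phi):\ \|\boldsymbol W^T\phi-f\|\le\epsilon\Big\}.$$

**Theorem 4 (Induced Penalty).** *For two clients with noise skew and every $f\in L^2(\rho)$,*
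$$\Omega(f)=p_1p_2\Big\|\int_{t_1}^{t_2}G_2(f,t)\,dt\Big\|_*,$$
*where $\|\cdot\|_*$ is the trace norm.*

*Proof.* The matrix inside the norm is $T_{1,1}(f)$. Put $\delta=\mathbb E_2\phi-\mathbb E_1\phi$, so that $\sum_kp_k\mathrm{MMD}_k=2p_1p_2\|\delta\|_2$. By (4),
$$T_{1,1}(\boldsymbol W^T\phi)=2\sum_iW_i\delta_iu_iu_i^T .$$
This matrix has trace norm at most $2\|\boldsymbol W\|_2\|\delta\|_2$. Continuity of $T_{1,1}$ gives the lower bound.

Conversely, take a spectral decomposition $T_{1,1}(f)=2\sum_i\lambda_iu_iu_i^T$. The neuron $q_i=(u_i\cdot x)^2/(t_2-t_1)$ has mean gap $1$, and Theorem 2 gives $f-\sum_i\lambda_iq_i\in\mathcal A$. Use the features $\sqrt{|\lambda_i|}\,q_i$ with weights $\operatorname{sign}(\lambda_i)\sqrt{|\lambda_i|}$. Approximate the remainder by aligned neurons, rescaled so that their weights are arbitrarily small. Then $\|\boldsymbol W\|_2\|\delta\|_2$ tends to $\sum_i|\lambda_i|$. ∎

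By comparison, the gap of the output itself is $\sum_kp_k|\mathbb E_kf-\mathbb Ef|=p_1p_2|\operatorname{tr}T_{1,1}(f)|$. Aligning the hidden layer replaces the absolute trace by the trace norm.

With many clients, the three regularizers together suppress averaged derivatives of every even order.

**Theorem 5 (Dimension-Free Bound).** *Assume noise skew with $p_k=1/K$, $t_1\ge t_K/R$, and $t_{k+1}-t_k\ge t_K/(RK)$ for all $k$. For a network $f=\boldsymbol W^T\phi$ with $\phi\ne0$, put*
$$\Phi=(\mathbb E_K\|\phi\|_2^2)^{1/2},\qquad\epsilon=\frac1{K\Phi}\sum_k\mathrm{MMD}_k(\phi).$$
*There are $c=c(R)>0$ and $C=C(R,j)$ such that, for $j\ge1$ and $t\in[t_1,t_K]$,*
$$t^j\|G_{2j}(f,t)\|_F\le C\,\|\boldsymbol W\|_2\,\Phi\,(\epsilon^c+e^{-cK}).$$

*Proof.* Normalize $\|\boldsymbol W\|_2\Phi=1$. For a tensor $Q$ with $\|Q\|_F=1$, let
$$F=\sum_iW_i\langle Q,u_i^{\otimes2j}\rangle\,(F_{\phi_i}-\mathbb E\phi_i).$$
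By (4), $\langle Q,G_{2j}(f,t)\rangle=2^jF^{(j)}(t)$. Also $|F(t_k)|\le\mathrm{MMD}_k(\phi)/\Phi$.

Each $F_{\phi_i}$ involves only one-dimensional noise. In one dimension, for complex $t$ with $|t/t_K-1|<1$,
$$\int|\gamma_t|^2/\gamma_{t_K}=(1-|t/t_K-1|^2)^{-1/2}.$$
Use the variable $\zeta=(t/t_K-1)/(1-\frac1{2R})$. By the one-dimensional form of (5), $F$ is analytic on $|\zeta|\le1$ and bounded there by some $C_0(R)$. The interval $[t_1,t_K]$ maps into $[-a,0]$ for some $a=a(R)<1$.

Let $1\le n\le K/2$. At least $K/2$ clients satisfy $|F(t_k)|\le2\epsilon$. Taking every $\lfloor K/(2n)\rfloor$-th of them gives $n$ nodes with $|\zeta_i-\zeta_l|\ge|i-l|/(4Rn)$. Set
$$\beta_l(\zeta)=\frac{\zeta-\zeta_l}{1-\zeta_l\zeta},\qquad I(\zeta)=\sum_iF(\zeta_i)\prod_{l\ne i}\frac{\beta_l(\zeta)}{\beta_l(\zeta_i)} .$$
On the unit disc $|\beta_l|\le1$, while
$$\prod_{l\ne i}|\beta_l(\zeta_i)|\ge\frac{(i-1)!\,(n-i)!}{(8Rn)^{n-1}}\ge(16eR)^{-n}.$$
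Hence $|I|\le C_1^n\epsilon$ on the disc, with $C_1=32eR$.

The function $F-I$ vanishes at the nodes. On $|\zeta|\le(1+a)/2$ we have $|\beta_l|\le\tau$ for some $\tau=\tau(R)<1$. The maximum principle, applied to $(F-I)/\prod_l\beta_l$, gives
$$|F|\le2C_1^n\epsilon+C_0\tau^n\qquad\text{on }|\zeta|\le(1+a)/2 .$$
If $\epsilon\le C_1^{-2}$, take the largest $n\le K/2$ with $C_1^{2n}\epsilon\le1$. Otherwise use $|F|\le C_0$. In both cases $|F|\le C(\epsilon^c+e^{-cK})$ on the smaller disc. Cauchy's estimate for $F^{(j)}$, followed by a supremum over $Q$, finishes the proof. ∎

For the Gaussian clients of Section 3.2, $t_k^j\|G_{2j}(f,t_k)\|_F/\sqrt{(2j)!}$ is the norm of the degree-$2j$ Hermite component of $f$ on client $k$. A label satisfying (6) has only such components, and their norms do not depend on $k$ or $d$. So, for a fixed ratio $t_K/t_1$, risk below $1$ by a fixed amount requires
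$$\|\boldsymbol W\|_2\,\Phi\,(\epsilon^c+e^{-cK})\ge c'>0$$
in every dimension. In particular, the accurate aligned networks that exist for $K\ll\sqrt d$ have $\|\boldsymbol W\|_2\Phi$ exponentially large in $K$.

### 4.2 Learning Framework

The obstruction comes from aligning one-directional neurons separately. There are two ways to avoid it.

1. **Add a projection layer.** Clients upload their feature means. The server broadcasts the orthogonal projection $\Pi$ onto the complement of $\operatorname{span}\{\mathbb E_k\phi-\mathbb E\phi\}_k$, and the model uses the features $\Pi\phi$. Such projections are known from linear concept erasure [2].
2. **Use two directions per neuron.** Allow features $g(u\cdot x,u'\cdot x)\in L^2(\rho)$.

**Proposition 1 (Restored Universality).** *For arbitrary clients, $\Pi\phi$ has zero MMD, and the models $\boldsymbol W^T\Pi\phi$ are dense in $\mathcal V$, even if $\phi$ consists of Fourier features. If $S(u_0)$ has rank $K-1$ for some $u_0$, as it does under noise skew, then aligned two-direction networks are also dense in $\mathcal V$.*

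*Proof.* The MMD of $\Pi\phi$ vanishes by construction. Fourier networks form a dense subspace $\mathcal N$ of $L^2(\rho)$. The map $f\mapsto(\mathbb E_kf-\mathbb Ef)_k$ has the same finite-dimensional range on $\mathcal N$ as on $L^2(\rho)$, so it has a bounded right inverse into $\mathcal N$. Correcting approximations with this inverse shows that $\mathcal N\cap\mathcal V$ is dense in $\mathcal V$. If $\boldsymbol W^T\phi\in\mathcal V$, then $\Pi\boldsymbol W=\boldsymbol W$, so $\boldsymbol W^T\phi=\boldsymbol W^T\Pi\phi$.

For the second claim, let $a$ be orthogonal to all aligned two-direction neurons. The argument for (3) gives one coefficient vector for each plane, valid for all $u$ in that plane. The planes through $u_0$ share the same vector, because $S(u_0)$ has full row rank. These planes cover $\mathbb R^d$, so (3) holds with constant coefficients. As in Theorem 1, $a\perp\mathcal V$. ∎

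## 5 Example

All our results concern population quantities, and we report no training experiments. To show the size of the effect, take the XOR label and the clients of Section 3.2, with the largest standard deviation twice the smallest. Then $h_d\approx0.98\sqrt d/(K-1)$. Table 1 gives the limit in Theorem 3.

**Table 1.** Limiting risk of the best aligned network, rounded to two decimals.

| $h$ | 2 | 3 | 4 | 5 | 6 | 8 |
|---|---|---|---|---|---|---|
| $\Lambda(h)$ | 1.00 | 0.97 | 0.82 | 0.53 | 0.25 | 0.02 |

Without alignment, or with either architecture of Section 4.2, the infimum of the risk is zero.

For two equally weighted Gaussian clients, $G_2(y,t)=\frac2{\pi t}(e_1e_2^T+e_2e_1^T)$. Theorem 4 then gives $\Omega(y)=\frac1\pi\log(t_2/t_1)$ in every dimension, although the label has the same law on both clients.

## 6 Conclusion

Aligning the only hidden layer of a network can destroy accuracy even when alignment need not lose any information about the label. Under noise skew, we characterized the functions that remain and computed the induced penalty for two clients. For Gaussian clients with geometrically spaced variances, we found the exact transition at $K\asymp\sqrt d$. An excess risk analysis that assumes zero discrepancy should therefore account for the hidden error, or use an architecture for which it vanishes. The corresponding transition for non-Gaussian base distributions remains open.
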